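# Strong Convergence and Sharp Joint Decay Exponents for a Generalized Equilibrium Problem and a Countable Family of Nonexpansive Mappings in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Marino, and Wang approximated a common solution of a relaxed monotone equilibrium problem and countably many nonexpansive fixed point problems by a hybrid method. Their mixing weights $\beta_n$ stay away from $0$ and $1$, and their resolvent parameters $\lambda_n$ stay away from $0$. Assuming, as they do, that a common solution exists, we prove strong convergence under coupled series conditions which allow $\beta_n$, $\lambda_n$, and an additional relaxation $\gamma_n$ to degenerate together. Suppose that $\beta_n/(1-\beta_n)$, $\lambda_n$, and $\gamma_n$ have orders $n^{-a}$, $n^{-b}$, and $n^{-c}$, where $a\in\mathbb R$, $b\ge0$, and $0\le c<1$, and impose a variation condition when $c>0$. Then the method converges to the nearest common solution for all admissible data and all such sequences if and only if $c+2\max\{a,2b-a\}\le1$.

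## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection onto $C$. A mapping $S:C\to C$ is nonexpansive if it is $1$-Lipschitz, and $\mathrm{Fix}(S)$ is its fixed point set. For $\lambda>0$, a mapping $A:C\to H$ is $\lambda$-inverse-strongly monotone if
$$\langle Ax-Ay,x-y\rangle\ge\lambda\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
Let $\eta:C\times C\to H$, and let $\alpha:H\to\mathbb R$ be positively homogeneous of some degree greater than $1$. Following Fang and Huang [1], we call $T:C\to H$ relaxed $\eta$-$\alpha$ monotone if
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y),\quad\forall x,y\in C.$$
For a bifunction $\Phi:C\times C\to\mathbb R$, let $\mathrm{GEP}(\Phi,T)$ consist of the points $z\in C$ with
$$\Phi(z,y)+\langle Tz,\eta(y,z)\rangle+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.$$

Given nonexpansive mappings $S_i:C\to C$, we look for a point of
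$$F=\bigcap_{i=1}^\infty\mathrm{Fix}(S_i)\cap\mathrm{GEP}(\Phi,T).$$
Take $x_1\in C$, $D_0=C$, and $\alpha_0=1$. Define $u_n\in C$, $y_n$, and $x_{n+1}$ by
$$
\begin{gathered}
\Phi(u_n,y)+\langle Tu_n,\eta(y,u_n)\rangle+\langle Ax_n,y-u_n\rangle+\frac1{\lambda_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=(1-\gamma_n)x_n+\gamma_n\Big[\alpha_nx_n+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)\beta_nS_ix_n+(1-\alpha_n)(1-\beta_n)u_n\Big],\\
D_n=\{z\in D_{n-1}:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{D_n}x_1.
\end{gathered}\tag{1.1}
$$
For $\gamma_n\equiv1$ this is the scheme of Wang, Marino, and Wang [2]. Their Theorem 3.1 gives $x_n\to P_Fx_1$ when $C$ is bounded, $\{\beta_n\}$ lies in a compact subset of $(0,1)$, and $\{\lambda_n\}$ lies in a compact subset of $(0,2\lambda)$.

Scheme (1.1) is a shrinking projection method in the sense of Takahashi, Takeuchi, and Kubota [3]. For such methods, Kimura and Takahashi [4] showed that the relaxation needs a positive lower bound only along a subsequence. Uba [5] recently treated countably many equilibrium problems in Banach spaces, with fixed weights and with resolvent parameters bounded away from zero. The standard estimate for hybrid methods is the square summability of the steps; see [6–8]. Divergent series conditions are classical for the weakly convergent proximal and Mann iterations [9, 10], and vanishing resolvent parameters in viscosity iterations are studied in [11].

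In this paper, we study how the three control sequences of (1.1) interact. They cannot be treated one at a time, because all the constraints share one half-space at each step, and their displacements may cancel in $y_n$. Put
$$\rho_n=\frac{(1-\beta_n)\lambda_n^2}{\beta_n+\lambda_n},\qquad
\delta_n=|\beta_n-\beta_{n-1}|+\frac{|\lambda_n-\lambda_{n-1}|}{\lambda_n},\qquad
\Delta=\sum_{n=2}^\infty\min\Big\{\delta_n,\frac{\delta_n^2}{\gamma_n}\Big\}.\tag{1.2}$$
Under the structural assumptions of Section 2, which are weaker than those of [2], Theorem 3.1 gives $x_n\to P_Fx_1$ whenever $F\ne\emptyset$, $\Delta<\infty$, and
$$\sum_n\gamma_n\beta_n^2=\sum_n\gamma_n\rho_n^2=\infty.$$
The condition on $\Delta$ is not needed when $\gamma_n\equiv1$.

Theorem 3.2 shows that the resulting region of decay exponents is exact. For the original scheme with $\beta_n$ away from $0$ and $1$, the critical order of $\lambda_n$ is $n^{-1/4}$. If $\beta_n$ has order $n^{-1/2}$, the critical order becomes $n^{-1/2}$. Thus giving less weight to the mappings $S_i$ can restore convergence.

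## 2. Preliminaries

Let $K\subset H$ be nonempty, closed, and convex. The projection $P_K$ is firmly nonexpansive. A point $u\in K$ equals $P_Kx$ exactly when $\langle x-u,y-u\rangle\le0$ for all $y\in K$, and then
$$\|y-u\|^2\le\|y-x\|^2-\|u-x\|^2,\quad\forall y\in K.\tag{2.1}$$
If $S:C\to C$ is nonexpansive, then $\mathrm{Fix}(S)$ is closed and convex, and
$$\|x-Sx\|^2\le2\langle x-Sx,x-p\rangle,\quad\forall x\in C,\ p\in\mathrm{Fix}(S).\tag{2.2}$$
If $A$ is $\lambda$-inverse-strongly monotone, then $I-rA$ is nonexpansive for $0<r\le2\lambda$.

We use the following conditions, for all $x,y,z\in C$:

- (A1) $\Phi(x,x)=0$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Phi(x+t(z-x),y)\le\Phi(x,y)$;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous;
- (B1) $\eta(x,y)+\eta(y,x)=0$;
- (B2) $\langle Tx,\eta(\cdot,y)\rangle$ is convex and lower semicontinuous;
- (B3) $T$ is relaxed $\eta$-$\alpha$ monotone and $\alpha(x-y)+\alpha(y-x)\ge0$;
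- (B4) $T$ is $\eta$-hemicontinuous, that is, $t\mapsto\langle T(x+t(y-x)),\eta(x,y)\rangle$ is continuous at $0^+$.

We call the data *admissible* if these conditions hold, $A$ is $\lambda$-inverse-strongly monotone, every $S_i:C\to C$ is nonexpansive, and $F\ne\emptyset$.

**Lemma 2.1** (see [12–14]). *The following hold.*

1. *(Fan) Let $G(y)\subset H$ be weakly compact for each $y\in C$. If $\mathrm{co}\{y_1,\dots,y_m\}\subset\bigcup_iG(y_i)$ for all $y_1,\dots,y_m\in C$, then $\bigcap_{y\in C}G(y)\neq\emptyset$.*
2. *(Kirszbraun–Valentine) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*
3. *(Debrunner–Flor) Let $B\subset H$ be a closed ball and let $G\subset H\times B$ be monotone. For every $x\in H$ there is $v\in B$ such that $G\cup\{(x,v)\}$ is monotone.*

The next lemma adapts the standard arguments of [1, 15]. We include a proof because the version in [2] assumes that $C$ is bounded.

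**Lemma 2.2.** *Let the data be admissible. For $x\in C$ and $0<r\le2\lambda$ there is a unique $u=U_rx\in C$ such that*
$$\Phi(u,y)+\langle Tu,\eta(y,u)\rangle+\langle Ax,y-u\rangle+\frac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.\tag{2.3}$$
*The mapping $U_r$ is nonexpansive and $\mathrm{Fix}(U_r)=\mathrm{GEP}(\Phi,T)$. For $r,s\in(0,2\lambda]$,*
$$\|U_rx-U_sx\|\le\frac{|r-s|}{r}\|x-U_rx\|,\qquad \|x-U_rx\|\ge\frac r{2\lambda}\|x-U_{2\lambda}x\|.\tag{2.4}$$

*Proof.* Put $\Theta(u,y)=\Phi(u,y)+\langle Tu,\eta(y,u)\rangle$ and $\bar x=x-rAx$. By (B1), $\langle Tu-Ty,\eta(u,y)\rangle$ is symmetric in $u$ and $y$, so it is nonnegative by (B3). Hence $\Theta$ satisfies (A1), (A2), and (A4). The sets
$$G(y)=\{u\in C:\Theta(y,u)+r^{-1}\langle u-y,u-\bar x\rangle\le0\}$$
are closed and convex. They are bounded, since $\Theta(y,\cdot)$ has a continuous affine minorant. If a convex combination $u=\sum t_iy_i$ belonged to no $G(y_i)$, we would have
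$$0\le\sum t_i\Theta(u,y_i)\le-\sum t_i\Theta(y_i,u)<r^{-1}\sum t_i\langle u-y_i,u-\bar x\rangle=0.$$
So Lemma 2.1(1) provides $u\in\bigcap_yG(y)$.

Let $y\in C$ and $y_t=u+t(y-u)$, where $0<t<1$. By (A1), (A4), (B1), and (B2),
$$\Phi(y_t,u)\ge-\frac t{1-t}\Phi(y_t,y),\qquad\langle Ty_t,\eta(u,y_t)\rangle\ge-t\langle Ty_t,\eta(y,u)\rangle.$$
Since $u\in G(y_t)$, it follows that
$$\frac{\Phi(y_t,y)}{1-t}+\langle Ty_t,\eta(y,u)\rangle+\frac1r\langle y-u,u-\bar x\rangle\ge0.$$
Letting $t\downarrow0$ gives (2.3).

Suppose $u$ and $u'$ solve (2.3) for $x$ and $x'$. Testing each inequality at the other solution and adding, we get
$$\|u-u'\|^2\le\langle u-u',(I-rA)x-(I-rA)x'\rangle.$$
This proves uniqueness and nonexpansiveness. The description of $\mathrm{Fix}(U_r)$ is immediate from (2.3).

For $u=U_rx$ and $v=U_sx$, the same addition gives $\|v-u\|^2\le(s/r-1)\langle v-u,u-x\rangle$, which proves the first inequality in (2.4). The second follows from the first with $s=2\lambda$ and the triangle inequality. ∎

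We next attach a potential to a convex set and a Lipschitz vector field. It is a line integral along a curve of the kind introduced by Browder [16].

**Definition 2.3.** Let $g:C\to H$ be $1$-Lipschitz and let $K\subset C$ be nonempty, closed, and convex. For $0\le\mu\le1/2$, the contraction principle gives a unique $z(\mu)\in K$ with
$$z(\mu)=P_K\big(-\mu g(z(\mu))\big).$$
We call $z$ the *curve* of $(K,g)$ and put
$$E(r)=-\int_0^r\langle g(z(\mu)),z'(\mu)\rangle\,d\mu,\qquad\Gamma(K,g)=E(1/2).$$

**Lemma 2.4.** *Let $x=z(0)=P_K0$. The curve $z$ is Lipschitz, so $E$ is well defined. For $\mu,r\in[0,1/2]$ and $y\in C$,*
$$\|z(\mu)-x\|\le\|g(x)\|,\qquad\|g(z(\mu))\|\le2\|g(x)\|,\qquad\|z(r)-x\|^2\le E(r),\tag{2.5}$$
$$\big|E(r)-\langle g(y),x-z(r)\rangle\big|\le\|y-x\|\sqrt{E(r)}+\tfrac12E(r).\tag{2.6}$$
*In particular, $0\le\Gamma(K,g)\le2\|g(x)\|^2$.*

*Proof.* The first two bounds follow from
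$$\|z(\mu)-x\|\le\tfrac12\|g(z(\mu))\|\le\tfrac12\big(\|g(x)\|+\|z(\mu)-x\|\big).$$
Let $h=z(\nu)-z(\mu)$. Firm nonexpansiveness gives
$$\|h\|^2\le\langle\mu g(z(\mu))-\nu g(z(\nu)),h\rangle\le-(\nu-\mu)\langle g(z(\mu)),h\rangle+\tfrac12\|h\|^2.$$
Thus $z$ is Lipschitz, and $\|z'\|^2\le-2\langle g(z),z'\rangle$ almost everywhere. By the Cauchy–Schwarz inequality, the length $\ell(r)=\int_0^r\|z'\|\,d\mu$ satisfies $\ell(r)^2\le2rE(r)\le E(r)$. This completes (2.5).

The left side of (2.6) equals
$$\Big|\int_0^r\langle g(y)-g(z),z'\rangle\,d\mu\Big|\le\int_0^r(\|y-x\|+\ell)\,\ell'\,d\mu=\|y-x\|\ell(r)+\tfrac12\ell(r)^2,$$
which proves (2.6). The last assertion follows by taking $y=x$ and $r=1/2$. ∎

The following estimate is linear in the depth of a cut, whereas (2.1) controls only its square.

**Lemma 2.5.** *Let $x=P_K0$ and $\tau>0$. Suppose that $K'=\{y\in K:\langle g(x),x-y\rangle\ge\tau\}$ is nonempty, and put $x'=P_{K'}0$. Then*
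$$\tau\le2\big(\Gamma(K,g)-\Gamma(K',g)\big)+9\big(\|x'\|^2-\|x\|^2\big).$$

*Proof.* Let $z,E$ belong to $(K,g)$ and let $\tilde z,\tilde E$ belong to $(K',g)$. Put $V=\|x'\|^2-\|x\|^2$. By (2.1), $\|x-x'\|^2\le V$.

If the projection of a point onto $K'$ satisfies the new constraint strictly, then it is also the projection of that point onto $K$. Since $x\notin K'$, this shows that $\langle g(x),x-x'\rangle=\tau$. Let $r$ be the largest $\mu\in[0,1/2]$ with $\langle g(x),x-\tilde z(\mu)\rangle=\tau$. The same observation and the uniqueness of $z(\mu)$ give $\tilde z=z$ on $(r,1/2]$. Therefore
$$\Gamma(K,g)-\Gamma(K',g)=E(r)-\tilde E(r).\tag{2.7}$$
We have $\langle g(x),x'-\tilde z(r)\rangle=0$. So (2.6), applied to $\tilde z$ with $y=x$, yields
$$\tilde E(r)\le4\|x-x'\|^2\le4V.\tag{2.8}$$

We claim that $\tau\le2E(r)+V$. Write $v=z(r)$. By (2.6), $\langle g(x),x-v\rangle\le\frac32E(r)$. If $r<1/2$, then $v=\tilde z(r)$ by continuity, and the claim follows.

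If $r=1/2$, then $\langle v+\frac12g(v),x'-v\rangle\ge0$ and $\|v\|\ge\|x\|$. Hence
$$\langle g(v),v-x'\rangle\le2\langle v,x'-v\rangle\le V-\|x'-v\|^2.$$
By (2.5),
$$\langle g(x)-g(v),v-x'\rangle\le\sqrt{E(r)}\,\|x'-v\|\le\tfrac14E(r)+\|x'-v\|^2.$$
Adding these two bounds to the bound for $\langle g(x),x-v\rangle$ proves the claim. The lemma now follows from (2.7) and (2.8). ∎

**Lemma 2.6.** *Let $g,\hat g:C\to H$ be $1$-Lipschitz, and suppose that $\|g-\hat g\|\le\varepsilon$ along the curve of $(K,g)$. Then*
$$\Gamma(K,\hat g)-\Gamma(K,g)\le4\varepsilon\|\hat g(P_K0)\|.$$

*Proof.* Let $x=P_K0$ and $\psi(\mu)=\frac12(\|z(\mu)\|^2-\|x\|^2)$. The function
$$\nu\mapsto\langle z(\mu)+\mu g(z(\mu)),z(\nu)-z(\mu)\rangle$$
is nonnegative and vanishes at $\nu=\mu$. Hence $\psi'(\mu)=\mu E'(\mu)$ almost everywhere. In particular $\psi(\mu)=O(\mu^2)$, and integration by parts gives
$$\Gamma(K,g)=2\psi(1/2)+\int_0^{1/2}\mu^{-2}\psi(\mu)\,d\mu.\tag{2.9}$$

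Let $\hat z,\hat\psi$ belong to $\hat g$. From $\|z-\hat z\|\le\mu(\varepsilon+\|z-\hat z\|)$ we get $\|z-\hat z\|\le2\mu\varepsilon$. The projection inequality and (2.5) then give
$$\hat\psi-\psi\le\langle\hat z,\hat z-z\rangle\le\mu\langle\hat g(\hat z),z-\hat z\rangle\le4\mu^2\varepsilon\|\hat g(x)\|.$$
Inserting this in (2.9) proves the assertion. ∎

## 3. Main Results

In this section $\alpha_0=1$, the sequence $\{\alpha_n\}_{n\ge1}\subset(0,1)$ is strictly decreasing, and
$$\beta_n\in(0,1),\qquad\lambda_n\in(0,2\lambda],\qquad\gamma_n\in(0,1].$$
The quantities $\rho_n$, $\delta_n$, and $\Delta$ are those of (1.2).

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let the data be admissible. Assume one of the following:*

- *(i) $\sum_n\gamma_n^2\beta_n^2=\sum_n\gamma_n^2\rho_n^2=\infty$;*
- *(ii) $\sum_n\gamma_n\beta_n^2=\sum_n\gamma_n\rho_n^2=\infty$ and $\Delta<\infty$.*

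*Then, for every $x_1\in C$, the sequence generated by (1.1) converges strongly to $P_Fx_1$. If $x_1=0\in C$, the limit is the element of $F$ of least norm.*

*Proof.* By Lemma 2.2, $F$ is closed and convex. After a translation we may assume that $x_1=0$. Put $p=P_F0$, $d=\|p\|$, and
$$a_{n,0}=(1-\alpha_n)(1-\beta_n),\qquad a_{n,i}=(\alpha_{i-1}-\alpha_i)\beta_n\quad(1\le i\le n),$$
$$g_n=\frac12\Big[a_{n,0}(I-U_{\lambda_n})+\sum_{i=1}^na_{n,i}(I-S_i)\Big],\qquad h_n=\|g_n(x_n)\|.$$
Then $g_n$ is $1$-Lipschitz, it vanishes on $F$, and $y_n=x_n-2\gamma_ng_n(x_n)$. The argument has four steps.

*Step 1. The sequence converges to some $x^*\in C$ with $\|x^*\|\le d$, and $\sum\gamma_n^2h_n^2<\infty$.*

The mapping $I-2\gamma_ng_n$ is a convex combination of nonexpansive mappings that fix every point of $F$. Hence each closed convex set $D_n$ contains $F$, and the sequence is well defined. For $m\ge n$, (2.1) gives
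$$\|x_m-x_n\|^2\le\|x_m\|^2-\|x_n\|^2,\qquad\|p-x_n\|^2\le d^2-\|x_n\|^2.$$
So $\{x_n\}$ is a Cauchy sequence, $\|x_n\|\le d$, and $h_n\le\|x_n-p\|\le d$. If $d=0$ the theorem follows, so assume that $d>0$.

Since $x_{n+1}\in D_n$, we have $2\gamma_nh_n=\|x_n-y_n\|\le2\|x_n-x_{n+1}\|$. Therefore $\sum\gamma_n^2h_n^2\le d^2$.

*Step 2. If $\Delta<\infty$, then*
$$\sum_{n=1}^\infty\gamma_nh_n^2\le(90+1024\Delta)d^2.\tag{3.1}$$

Expanding the definition of $D_n$, we find
$$D_n=\{z\in D_{n-1}:\langle g_n(x_n),x_n-z\rangle\ge\gamma_nh_n^2\}.$$
Lemma 2.5 gives the following inequality, which is trivial if $h_n=0$:
$$\gamma_nh_n^2\le2\big(\Gamma(D_{n-1},g_n)-\Gamma(D_n,g_n)\big)+9\big(\|x_{n+1}\|^2-\|x_n\|^2\big).\tag{3.2}$$

Let $n\ge2$ and $a_{n-1,n}=0$. Then
$$\sum_{i=0}^n|a_{n,i}-a_{n-1,i}|\le2(\alpha_{n-1}-\alpha_n)+2|\beta_n-\beta_{n-1}|.$$
Each of $\|z-S_iz\|$ and $\|z-U_{\lambda_n}z\|$ is at most $2\|z-p\|$. Together with (2.4), this gives
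$$\|g_n(z)-g_{n-1}(z)\|\le2(\alpha_{n-1}-\alpha_n+\delta_n)\|z-p\|.$$
The curve of $(D_{n-1},g_{n-1})$ starts at $x_n$. By (2.5), it stays within distance $2d$ of $p$. Lemma 2.6 therefore yields
$$\Gamma(D_{n-1},g_n)-\Gamma(D_{n-1},g_{n-1})\le16d(\alpha_{n-1}-\alpha_n+\delta_n)h_n.$$
Summing (3.2), and using $\Gamma\ge0$ and $\Gamma(C,g_1)\le2d^2$, we obtain
$$\sum_{n=1}^N\gamma_nh_n^2\le45d^2+32d\sum_{n=2}^N\delta_nh_n.$$
Finally, $h_n\le d$ and Young's inequality give
$$32d\delta_nh_n\le\tfrac12\gamma_nh_n^2+512d^2\min\{\delta_n,\delta_n^2/\gamma_n\}.$$
This proves (3.1).

By Steps 1 and 2, each of the hypotheses (i) and (ii) implies that
$$\liminf_{n\to\infty}\frac{h_n}{\beta_n}=\liminf_{n\to\infty}\frac{h_n}{\rho_n}=0.\tag{3.3}$$

*Step 3. $x^*\in\mathrm{Fix}(S_i)$ for every $i$.*

Applying (2.2) to each mapping, we have
$$a_{n,0}\|x_n-u_n\|^2+\sum_{i=1}^na_{n,i}\|x_n-S_ix_n\|^2\le4\langle g_n(x_n),x_n-p\rangle\le4dh_n.\tag{3.4}$$
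Thus $(\alpha_{i-1}-\alpha_i)\|x_n-S_ix_n\|^2\le4dh_n/\beta_n$ for $n\ge i$. The assertion follows from (3.3) and $x_n\to x^*$.

*Step 4. $x^*\in\mathrm{GEP}(\Phi,T)$ and $x^*=p$.*

Suppose that $x^*\ne U_{2\lambda}x^*$. By (2.4), there is $\kappa>0$ such that $\|x_n-u_n\|\ge\kappa\lambda_n$ for all large $n$. Consider such an $n$.

If $\beta_n\ge1/2$, then (3.4) gives $4dh_n\ge\frac12(1-\alpha_1)\kappa^2\rho_n$.

If $\beta_n<1/2$, then the Cauchy–Schwarz inequality and (3.4) give
$$\tfrac12(1-\alpha_1)\kappa\lambda_n\le a_{n,0}\|x_n-u_n\|\le2h_n+\sum_{i=1}^na_{n,i}\|x_n-S_ix_n\|\le2h_n+2\sqrt{d\beta_nh_n}.$$
Hence $h_n$ is at least a fixed positive multiple of $\min\{\lambda_n,\lambda_n^2/\beta_n\}$, and this minimum is at least $\rho_n$.

So $h_n/\rho_n$ is bounded away from zero for large $n$, contrary to (3.3). Therefore $x^*\in F$. Since $\|x^*\|\le d$, we conclude that $x^*=p$. ∎

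For positive sequences, $p_n\asymp q_n$ means that $p_n/q_n$ and $q_n/p_n$ are both bounded. The case $a=b=c=0$ of the next theorem contains all the control sequences allowed in [2, Theorem 3.1].

**Theorem 3.2.** *Fix $\lambda>0$ and $\{\alpha_n\}$. Let $a\in\mathbb R$, $b\ge0$, and $0\le c<1$, and consider control sequences with*
$$\frac{\beta_n}{1-\beta_n}\asymp n^{-a},\qquad\lambda_n\asymp n^{-b},\qquad\gamma_n\asymp n^{-c}.\tag{3.5}$$

1. *Suppose that $c+2\max\{a,2b-a\}\le1$, and that $c=0$ or $\Delta<\infty$. Then (1.1) converges strongly to $P_Fx_1$ for all admissible data and all $x_1\in C$.*
2. *Suppose that $c+2\max\{a,2b-a\}>1$. Then there are sequences satisfying (3.5), with $\{\beta_n\}$ and $\{\lambda_n\}$ monotone and $\Delta<\infty$, admissible data on a closed ball $C$ of $\mathbb R$ or $\ell^2$, and $x_1\in C$, such that (1.1) converges to a point outside $F$.*
3. *If, in the situation of (2), $c=0$ and $a\ge0$, then there is also an example satisfying (3.5) with $\gamma_n\equiv1$. In this example, monotonicity and $\Delta<\infty$ are not asserted.*

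In the main example, the iterates repeatedly fill a chain of coordinates and then empty it, while moving only a summable distance toward $F$. Chains of coordinates are familiar from lower complexity bounds; see, for example, [17].

*Proof.* Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

*Step 1. Assertion (1) and two elementary cases.*

Under (3.5), we have $\beta_n\asymp n^{-a^+}$ and $\rho_n\asymp n^{-(a^-+2b-\min\{a^+,b\})}$. The larger of these two exponents is $\max\{a,2b-a\}$. Hence (1) follows from Theorem 3.1.

Now take $\beta_n=1/(1+n^a)$, $\lambda_n=\lambda n^{-b}$, and $\gamma_n=n^{-c}$. Then $\delta_n=O(1/n)$, so $\Delta<\infty$. Let $C=[-1,1]$, $x_1=1$, and let $\Phi,T,\eta,\alpha$ be zero.

- If $A=0$ and all $S_i=0$, then $x_{n+1}=\big(1-\frac12\gamma_n(1-\alpha_n)\beta_n\big)x_n$.
- If $A=I/\lambda$ and all $S_i=I$, then $x_{n+1}=\big(1-\frac1{2\lambda}\gamma_n(1-\alpha_n)(1-\beta_n)\lambda_n\big)x_n$.

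In both examples $F=\{0\}$. The limit is positive in the first if $c+a^+>1$, and in the second if $c+b+a^->1$. In proving (2) and (3), we may therefore assume that
$$c+a^+\le1,\qquad c+b+a^-\le1.$$
In the remaining construction, $A,T,\eta,\alpha$ are zero and all $S_i$ equal one mapping $S$. It suffices to obtain $\lambda_n\le1$, because multiplying $\lambda_n$ by $\lambda$ and dividing $\Phi$ by $\lambda$ does not change the iteration.

*Step 2. Choice of the points and parameters.*

Put $b_0=b$ if $a\ge0$, and $b_0=0$ if $a<0$. We distinguish two cases.

- *Case I: $b\le a$.* Let $r=a$.
- *Case II: $b>a$.* Let $r$ be the maximum of $b_0$ and a number slightly larger than $(1-c)/2$.

Then $r\ge b_0$ and $c+r\le1<c+2r$. In Case II we also have $a^+<r<2b-a$. Fix $\varepsilon>0$ so small that
$$2\varepsilon<r,\qquad3\varepsilon<c+2r-1,\qquad\varepsilon<2b\ \text{ if }b>0,$$
and, in Case II, $a^++\varepsilon<r<2b-a-\varepsilon$. Put
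$$\theta=1-c-r+\varepsilon\in(0,1),\qquad\zeta=\frac{1-\alpha_1}4,\qquad[u]_k=k^{-u/(1-\theta)}\quad(u\in\mathbb R).$$

Let $k_0$ be a large integer. In the estimates of Steps 2–4 that involve only block numbers, the constants do not depend on $k_0$, and $o(1)$ tends to zero uniformly as $k_0\to\infty$. For $k\ge k_0$, define
$$\kappa_k=[r+\varepsilon-b_0]_k,\quad\nu_k=[c/2]_k\kappa_k,\quad B_k=[b_0]_k\nu_k,\quad\sigma_k=\zeta[r-\varepsilon+c/2]_k,\quad K_k=\lceil[-\theta]_k\rceil.$$
Let $Q_k=[r]_k+[r+\varepsilon]_k$ in Case I, and add $[2b+a^-]_k$ to this in Case II. Then $[r]_k\le Q_k\le3[r]_k$, and
$$\tau_k:=\frac{B_k\sigma_k}{Q_k}\asymp[c+r]_k=\frac{[\varepsilon]_k}k,\qquad B_k=o(\sigma_k),\qquad\frac{K_k\sigma_kQ_k}{B_k}=O([c+2r-1-3\varepsilon]_k)=o(1).\tag{3.6}$$

Let $e,f,e_1,e_2,\dots$ be orthonormal in $H=\ell^2$, and put $e_0=0$. Let $n_0$ be the least integer with $t_{k_0}:=n_0\zeta[r]_{k_0}\ge1$, and put $t_{k+1}=t_k+\tau_k$. By (3.6), $t_k$ increases to a finite limit $t^*$.

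We call the indices $n\le n_0$ *initial*. In all formulas for such indices we use $k=k_0$. For them, put
$$x_n=(n-1)\zeta[r]_{k_0}f,\qquad w_n=\xi_n=0,\qquad\chi_n=2\kappa_{k_0}f.$$
Divide the remaining indices into consecutive blocks numbered $k=k_0,k_0+1,\dots$, where block $k$ has $K_k+1$ indices. For the $j$th index $n$ of block $k$, put
$$
\begin{aligned}
w_n&=\sigma_k(e_1+\dots+e_{j-1}),&\xi_n&=e_j-\tfrac12e_{j-1},&&\text{if }j\le K_k,\\
w_n&=\sigma_k(e_1+\dots+e_{K_k-1}+\tfrac12e_{K_k}),\quad&\xi_n&=0,&&\text{if }j=K_k+1,
\end{aligned}
$$
and
$$x_n=t_kf+w_n,\qquad\chi_n=\kappa_kf+\nu_k\xi_n.$$
Then $x_1=0$. Since $K_k\sigma_k^2\to0$, we have $x_n\to x^*:=t^*f$.

For every $n$, define
$$
(s_n^\circ,v_n^\circ)=\begin{cases}(f,\ 0)&\text{in Case I},\\
\big([r-a^+]_kf-[b-a]_ke,\ \ e+[b]_kf\big)&\text{in Case II},\end{cases}
$$
$$
(s_n,v_n)=\begin{cases}(s_n^\circ,\ v_n^\circ+\chi_n)&\text{if }a\ge0,\\
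(s_n^\circ+\chi_n,\ v_n^\circ)&\text{if }a<0.\end{cases}
$$
We will arrange that $Sx_n=x_n+s_n$ and that the resolvent step gives $u_n:=x_n+\lambda_nv_n$. In the vector
$$N_n=[a^+]_ks_n+[b+a^-]_kv_n$$
the $e$-components cancel. Thus $N_n=Q_kf+B_k\xi_n$ in block $k$, and $N_n=(Q_{k_0}+[r+\varepsilon]_{k_0})f$ for initial $n$.

Put $q_n=2\langle N_n,x_{n+1}-x_n\rangle/\|N_n\|^2$. In block $k$, the inner product here is $B_k\sigma_k$ or $B_k\sigma_k/2$, so $q_n\asymp[c]_k$. Moreover, $0<q_n\le2\zeta$ for every $n$. Our *first choice* of parameters is
$$\beta_n=\frac{[a^+]_k}{[a^+]_k+[a^-]_k},\qquad\lambda_n=[b]_k,\qquad\gamma_n=\frac{([a^+]_k+[a^-]_k)q_n}{1-\alpha_n}\le1.$$
It satisfies
$$\gamma_n(1-\alpha_n)\big(\beta_ns_n+(1-\beta_n)\lambda_nv_n\big)=q_nN_n.\tag{3.7}$$
Once $k_0$ is fixed, the indices in block $k$ satisfy $n\asymp k^{1/(1-\theta)}$, so (3.5) holds. The sequences $\{\beta_n\}$ and $\{\lambda_n\}$ are monotone. Also, $\delta_n=O(1/k)$ at the first index of block $k$, and $\delta_n=0$ elsewhere. Since $c<1-\theta$, the series $\sum_kk^{-2}/[c]_k$ converges, and hence $\Delta<\infty$.

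If $c=0$ and $a\ge0$, our *second choice* replaces these parameters by
$$\Big(\gamma_n\beta_n,\ \frac{\gamma_n(1-\beta_n)\lambda_n}{1-\gamma_n\beta_n},\ 1\Big).$$
This preserves (3.5), (3.7), and the bound $\lambda_n\le[b]_k$. The remaining steps apply to both choices.

*Step 3. The point $x_{n+1}$ is the projection of $0$ onto $H_1\cap\dots\cap H_n$, where*
$$H_n=\{z:\|x_n+q_nN_n-z\|\le\|x_n-z\|\}=\{z:\langle N_n,z-x_{n+1}\rangle\ge0\}.$$

We first check that $x_m\in H_n$ for $m>n$. If $\xi_n=0$, this holds because $\langle x_m,f\rangle$ is nondecreasing. Otherwise, let $n$ be the $j$th index of block $k$, with $j\le K_k$. If $m$ is in the same block, then $x_m$ lies on the boundary of $H_n$. If $m$ is in a later block, then all coordinates of $w_m$ lie in $[0,\sigma_k]$, so $\langle\xi_n,w_m-w_n\rangle\ge0$. Hence
$$\langle N_n,x_m-x_n\rangle\ge Q_k\tau_k=B_k\sigma_k\ge\langle N_n,x_{n+1}-x_n\rangle.$$

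It remains to write $x_m$ as a nonnegative combination of normals $N_n$, $n<m$, whose constraints are active at $x_m$. This is clear for initial $m$. Let $m$ be the $(J+1)$st index of block $k$, and let $n(j)$ be the $j$th index of that block. The numbers
$$\omega_j=\sum_{i=j}^J2^{j-i}\langle w_m,e_i\rangle\in[0,2\sigma_k]$$
satisfy $w_m=\sum_{j\le J}\omega_j\xi_{n(j)}$. Therefore
$$x_m=\sum_{j\le J}\frac{\omega_j}{B_k}N_{n(j)}+\Big(t_k-\frac{Q_k}{B_k}\sum_{j\le J}\omega_j\Big)f.$$
The last coefficient is nonnegative by (3.6) and $t_k\ge1$. The half-space immediately preceding block $k$ is $\{z:\langle z,f\rangle\ge t_k\}$, and it is active at $x_m$. This proves the assertion.

*Step 4. If $k_0$ is large, then, for all $n<m$,*
$$\langle v_n-v_m,u_m-u_n\rangle\ge0,\qquad\|s_n-s_m\|^2\le2\langle s_n-s_m,x_m-x_n\rangle.\tag{3.8}$$

Let $l\le k$ be the block numbers used for $n$ and $m$. Put
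$$t=\langle x_m-x_n,f\rangle\ge0,\qquad\kappa=\langle\chi_n-\chi_m,f\rangle\ge0.$$
Let $\mu_n=\lambda_n$ if $a\ge0$, and $\mu_n=1$ if $a<0$. If $t>0$, then
$$\max\big\{\langle\mu_n\chi_n-\mu_m\chi_m,f\rangle,\ \ \mu_n\nu_l-\mu_m\nu_k,\ \ \langle\lambda_nv_n-\lambda_mv_m,f\rangle\big\}\le o(1)\,t.\tag{3.9}$$

Indeed, for the first choice, these expressions are sums of differences $[u]_l-[u]_k$ with $u\in\{r+\varepsilon,\ r+\varepsilon+c/2,\ 2b\}$. Each such $u$ is zero or exceeds $\varepsilon$, so $[u]_i-[u]_{i+1}=o(\tau_i)$. An initial index $n$ contributes at most one extra term $[r+\varepsilon]_{k_0}$, which is $o(t)$ because then $t\ge\zeta[r]_{k_0}$. For the second choice, each expression is at most $3[r+\varepsilon]_l$, while $t$ is at least a fixed multiple of $[r]_l$. This proves (3.9).

We next show that
$$Z:=\big\langle\nu_l\xi_n-\nu_k\xi_m,\ w_m+\mu_m\nu_k\xi_m-w_n-\mu_n\nu_l\xi_n\big\rangle\ge-\tfrac12\kappa t.\tag{3.10}$$
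If both indices are initial, then $Z=0$. If only $n$ is initial, then $\langle\xi_m,w_m\rangle\le0$ gives $Z\ge-2\nu_kB_k$. This suffices, since $\kappa t\ge\zeta\kappa_{k_0}[r]_{k_0}$. If neither index is initial, there are three possibilities.

(a) *Suppose $\sigma_k<\frac34\sigma_l$.* Then $k/l$ exceeds a fixed number greater than $1$. By (3.6), $\kappa t$ is at least a fixed multiple of $\kappa_l[\varepsilon]_l$. On the other hand, $|Z|=O(\nu_l\sigma_l)=o(\kappa_l[\varepsilon]_l)$, because $r>2\varepsilon$.

(b) *Suppose $\xi_n=\xi_m$.* Then $l<k$, and $\langle\xi_n,w_m-w_n\rangle$ is either $0$ or $\frac12(\sigma_l-\sigma_k)\ge0$. Comparing consecutive differences gives $0\le\nu_l-\nu_k=O(\kappa)$. Hence (3.9) yields $Z\ge-o(1)\kappa t$.

(c) *Suppose $\sigma_k\ge\frac34\sigma_l$ and $\xi_n\ne\xi_m$.* Assume that $\xi_n=e_j-\frac12e_{j-1}$, and let $J$ be the number of nonzero coordinates of $w_m$. If $J\ge j$ or $J\le j-2$, then $\langle\xi_n,w_m-w_n\rangle\ge\sigma_k/2$. If $J=j-1$, then $m$ must be the last index of its block, so $j\ge2$ and
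$$\langle\xi_n,w_m-w_n\rangle=\tfrac12\big(\sigma_l-\tfrac12\sigma_k\big)\ge\sigma_k/6.$$
The same argument, using $\sigma_l\le\frac43\sigma_k$, gives $\langle\xi_m,w_n-w_m\rangle\ge\sigma_k/6$ whenever $\xi_m\ne0$. At least one of $\xi_n,\xi_m$ is nonzero, and $k/l$ is bounded. Therefore $Z\ge\nu_k\sigma_k/6-O(\nu_lB_l)\ge0$ by (3.6).

This proves (3.10).

The $e$-components of $v_n$ and $v_m$ agree, and so do their $f$-components when $t=0$. By (3.9), the $f$-components contribute at least $\frac12t\langle v_n-v_m,f\rangle\ge0$ to the first inner product in (3.8). If $a<0$, there is no other contribution. If $a\ge0$, then $\langle v_n-v_m,f\rangle\ge\kappa$, and the remaining contribution is $Z$. So the first inequality in (3.8) holds.

For the second inequality, we claim that
$$\|s_n^\circ-s_m^\circ\|^2\le\langle s_n^\circ-s_m^\circ,x_m-x_n\rangle.\tag{3.11}$$
This is trivial in Case I. In Case II, put $u=r-a^+$. By the Cauchy–Schwarz inequality, the right side is at least
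$$([u]_l-[u]_k)(t_k-t_l)\ge\Big(\sum_{i=l}^{k-1}\sqrt{([u]_i-[u]_{i+1})\tau_i}\Big)^2.$$
The $i$th summand has order $[(u+\varepsilon)/2]_i/i$. Both $u$ and $b-a$ exceed $(u+\varepsilon)/2$. Hence each coordinate of $s_n^\circ-s_m^\circ$ is $o(1)$ times the sum, which proves (3.11).

If $a\ge0$, this completes (3.8). If $a<0$, then (3.9) and (3.10) give
$$\langle\chi_n-\chi_m,x_m-x_n\rangle-\|\chi_n-\chi_m\|^2=\kappa(t-\kappa)+Z\ge0.$$
Adding this to (3.11) and using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, we again obtain (3.8).

*Step 5. Construction of $S$, $\Phi$, and $C$.*

Fix $k_0$ so that Steps 3 and 4 hold. The sequences $\{s_n\}$, $\{v_n\}$, and $\{u_n\}$ are bounded. Their definitions give
$$\|s_n\|^2=O(\langle s_n,f\rangle),\qquad\lambda_n\|v_n\|^2=O(\langle v_n,f\rangle),$$
where in Case II we use $2(b-a)>r-a^+$ and $\lambda_n\le[b]_k$.

Let $p=Rf$ with $R>t^*$. Since $\langle\xi_n,w_n\rangle\le0$, we have $\langle s_n,p-x_n\rangle\ge(R-t^*)\langle s_n,f\rangle$, and likewise for $v_n$. Hence, for $R$ large and all $n$,
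$$\|s_n\|^2\le2\langle s_n,p-x_n\rangle,\qquad\langle v_n,p-u_n\rangle\ge0.\tag{3.12}$$
By (3.8) and (3.12), the assignment $x_n\mapsto x_n+s_n$, $p\mapsto p$ is nonexpansive. Let $\tilde S:H\to H$ be a nonexpansive extension, given by Lemma 2.1(2).

The same inequalities show that $G=\{(u_n,-v_n):n\ge1\}\cup\{(p,0)\}$ is monotone. In Case II, we add to $G$ the pair $(u_0,-v_0)$, where
$$v_0=e+Lf,\qquad u_0=L(R+1)e-f.$$
For large $L$, the set remains monotone. Indeed, $\langle v_0,p-u_0\rangle=0$. Also, $v_0-v_n$ has no $e$-component and $\langle u_n,f\rangle\ge0$, so $\langle v_0-v_n,u_n-u_0\rangle\ge L-O(1)$.

Choose a closed ball $B$ with $G\subset H\times B$. By Zorn's lemma, there is $M\supset G$ that is maximal among the monotone subsets of $H\times B$. By Lemma 2.1(3), $Mx\ne\emptyset$ for every $x$. By maximality, $M$ is sequentially closed for norm convergence in the first variable and weak convergence in the second. Consequently,
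$$\Phi(x,y)=\max_{v\in Mx}\langle v,y-x\rangle$$
is finite and upper semicontinuous in $x$, and it satisfies (A1)–(A4).

Let $C$ be a closed ball containing $p$ and all the points $x_n$, $x_n+s_n$, and $u_n$, including $u_0$ in Case II. Restrict $\Phi$ to $C\times C$ and put $S=P_C\tilde S|_C$. Then $p\in F$, so the data are admissible.

Since $-v_n\in Mu_n$, the point $u_n$ solves the first line of (1.1) at $x_n$. By (3.7), $y_n=x_n+q_nN_n$. Step 3 and induction now show that (1.1) generates the prescribed sequence $\{x_n\}$.

In Case I, continuity gives $Sx^*=x^*+f\ne x^*$. In Case II,
$$\Phi(x^*,u_0)\le-\Phi(u_0,x^*)\le\langle v_0,x^*-u_0\rangle=L(t^*-R)<0.$$
Thus $x^*\notin F$ in both cases. The first choice of parameters proves (2), and the second proves (3). ∎

**Corollary 3.3.** *Let the data be admissible and let $\gamma_n\equiv1$, so that (1.1) is the scheme of [2]. If*
$$\sum_{n=1}^\infty\beta_n^2=\infty,\qquad\sum_{n=1}^\infty\frac{(1-\beta_n)^2\lambda_n^4}{(\beta_n+\lambda_n)^2}=\infty,$$
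*then $x_n\to P_Fx_1$ strongly. In particular, if $\{\beta_n\}$ lies in a compact subset of $(0,1)$, it suffices that $\sum_n\lambda_n^4=\infty$.*

*Proof.* Apply Theorem 3.1(i). ∎

**Corollary 3.4.** *Let $\gamma_n\equiv1$ and $a,b\ge0$. Consider all control sequences with $\sup_n\beta_n<1$, $\beta_n\asymp n^{-a}$, and $\lambda_n\asymp n^{-b}$. Scheme (1.1) converges strongly to $P_Fx_1$ for all these sequences, all admissible data, and all starting points if and only if*
$$a\le\frac12\qquad\text{and}\qquad b\le\frac14+\frac a2.$$

*Proof.* Apply parts (1) and (3) of Theorem 3.2 with $c=0$. ∎

**Remark 3.5.** We close with the scope of these results.

(i) Corollary 3.3 contains [2, Theorem 3.1]. It also dispenses with the boundedness of $C$, the weak lower semicontinuity of $\alpha$, and the lower semicontinuity assumption in the second argument of $\eta$. The endpoint $\lambda_n=2\lambda$ is allowed.

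(ii) The standard square summability estimate leads to Theorem 3.1(i), which covers only the region $2c+2\max\{a,2b-a\}\le1$. Lemmas 2.5 and 2.6 supply the rest of the region in Theorem 3.2.

(iii) Theorem 3.2 is sharp for orders of magnitude: outside the region, some sequences of the prescribed orders fail. We do not claim that every such sequence fails. We also leave open whether the assumption $\Delta<\infty$ can be removed when $c>0$.
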